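# The sharp relation between regularity and mesh refinement in prox-regularization of polygonal contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative prox-regularization, with exactly solved auxiliary problems, for the frictionless contact of two plane polygonal bodies with bounded measurable, possibly anisotropic elastic coefficients. Linear elements are used on quasi-uniform triangulations with non-increasing mesh sizes $h_i\to0$.

For one fixed geometry and load, and for every such sequence of triangulations, we construct coefficients for which the solutions are Lipschitz but the iterates have no weak limit. If $0<s<1$ and $\sum h_i^p=\infty$ for some $p>2s$, these solutions can be taken in $H^{1+s}$. For problems with $H^2$-solutions, in contrast, the iterates converge at every speed of refinement. For $h_i\asymp i^{-\alpha}$ and $0<s\le1$, the one-step method converges on all problems with $H^{1+s}$-solutions if and only if $s\ge\min\{1,1/(2\alpha)\}$.

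*Keywords:* prox-regularization, two-body contact problem, finite elements, rough coefficients, divergence

*MSC:* 65K15, 65N30, 74M15

## 1. Introduction

The proximal point method goes back to Martinet [10] and Rockafellar [14]. Its combination with a successive approximation of the problem was studied by Lemaire [9] and Kaplan/Tichatschke [7]. In their multi-step method (MSR-method), the latter authors keep a discretization until the length of a prox-step falls to a threshold $\delta_i$. The one-step method (OSR-method) passes to the next discretization after every step.

In [8], Kaplan/Tichatschke applied three variants of this scheme to the two-body contact problem of Hlaváček et al. [5]. They obtained weak convergence, and strong convergence for regularization on the kernel, under conditions which include
$$U^\star\subset H^2,\qquad \sum h_i^{1/2}<\infty,\qquad \delta_i\ge c\,h_i^{1/2}. \tag{1.1}$$
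Here $U^\star$ is the solution set. They point out that the regularity assumption is hard to verify. With $H^{1+s}$-solutions, their argument requires $\sum h_i^{s/2}<\infty$. Related schemes for modified Lagrangians were developed later by Woo/Kim/Namm/Sachkov [16] and Namm/Tkachenko [11].

For abstract approximations, some summability condition is clearly needed, since small linear perturbations can move the iterates along $U^\star$. This says nothing about the finite element scheme, which reproduces the functional and all rigid motions exactly. We know of no earlier lower bound for that scheme.

The present paper determines how far (1.1) can be relaxed for polygonal bodies, non-increasing $h_i$ and exact prox-steps.

* For Lipschitz solutions, no speed of refinement and no choice of thresholds ensures convergence.
* For $H^{1+s}$-solutions with $0<s<1$, the conditions $h_i=O(i^{-1/(2s)})$ and $\delta_i\ge ch_i^s$ suffice. The exponent $1/(2s)$ cannot be lowered.
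* For $H^2$-solutions, both the summability condition and the restriction on $\delta_i$ can be dropped.

Thus the critical refinement exponent tends to $1/2$ as $s\uparrow1$ and jumps to $0$ at $s=1$, whereas (1.1) asks for an exponent above $2$.

The example contains thin layers whose oscillations a mesh cannot resolve. This idea comes from Babuška/Osborn [1], who obtained arbitrarily slow convergence for coercive problems in one dimension. Here the layers produce a spurious torque of alternating sign, and convergence fails altogether. Unlike the divergence example of Oswald [13], ours needs no degenerate triangles.

The convergence proofs use Opial's argument [12], the summation of energy errors in squared distances (cf. Correa/Lemaréchal [3]), and Widman's hole-filling technique [15], which we apply along the whole iteration.

## 2. The contact problem and three variants of the method

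### 2.1. Formulation and finite element approximation

Let $\Omega',\Omega''\subset\mathbb R^2$ be disjoint, bounded, connected Lipschitz polygons, and put $\Omega=\Omega'\cup\Omega''$. Their common boundary $\Gamma_c$ is a finite union of closed segments $\Gamma_j$, with normals $\nu^j$ pointing out of $\Omega'$. The sets $\Gamma_u\subset\partial\Omega'$ and $\Gamma_0\subset\partial\Omega''$ are finite unions of segments not overlapping $\Gamma_c$, and $\Gamma_u\ne\emptyset$. Function spaces and continuity are understood on each body separately. Put
$$V=\{v=(v',v'')\in [H^1(\Omega)]^2:\ v'=0\text{ on }\Gamma_u,\ v''\cdot\nu=0\text{ on }\Gamma_0\},$$
$$[v]_j=(v'-v'')\cdot\nu^j,\qquad K=\{v\in V:\ [v]_j\le0\text{ on }\Gamma_j\text{ for all }j\}.$$
We write $\|\cdot\|_t$ for the $H^t$-norm and $\|\cdot\|=\|\cdot\|_1$. The problem is
$$\min\{J(v)=\tfrac12a(v,v)-\ell(v):\ v\in K\},\qquad a(u,v)=\int_\Omega A\varepsilon(u):\varepsilon(v). \tag{2.1}$$
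Here $\varepsilon(v)$ is the symmetric gradient. The tensor $A$ is symmetric, measurable, bounded and uniformly positive definite on symmetric matrices. The functional $\ell$ is given by $L_2$ volume and surface forces. We consider solvable problems and denote the optimal value by $J^\star$.

**Assumption 2.1.** The numbers $h_i$ are non-increasing and tend to $0$. The triangles of the $i$-th triangulation have diameter at most $h_i$ and area at least $d_0h_i^2$, with $d_0>0$ fixed. The two bodies have the same nodes on $\Gamma_c$, and the end points of all the segments above are nodes.

This assumption is in force throughout. The meshes need not be nested or distinct. Let $V_i\subset V$ be the space of continuous piecewise linear fields, and let $K_i=K\cap V_i$. The nodal interpolation operator $I_i$ maps continuous elements of $K$ into $K_i$. Moreover, $I_iw\to w$ in $V$ if $w\in V\cap W^{1,p}$ with $p>2$, in particular if $w\in V\cap H^{1+s}$ with $s>0$.

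The kernel $\mathcal R$ of $a$ on $V$ consists of rigid motions of $\Omega''$ and lies in every $V_i$. The three regularizing forms $m(u,v)$ of [8] are:

* the $H^1(\Omega)$ scalar product (*basic variant*);
* the $L_2(\Omega'')$ scalar product (*weak regularization*);
* the $L_2$ scalar product of the $L_2$-projections onto $\mathcal R$ (*regularization on the kernel*).

In each case $m(u,v)=\kappa(\nabla u,\nabla v)+m_0(u,v)$, with $\kappa\in\{0,1\}$ and $|m_0(u,v)|\le\|u\|_0\|v\|_0$.

We abbreviate $a(v)=a(v,v)$ and $m(v)=m(v,v)=|v|_m^2$. Orthogonality refers to $m$, and $\Pi$ is the orthoprojector onto $\mathcal R$. Korn's inequality and the optimality condition give
$$\|v-\Pi v\|^2\le Ca(v)\quad(v\in V),\qquad J(v)-J^\star\ge\tfrac12a(v-w)\quad(v\in K,\ w\in U^\star). \tag{2.2}$$
In particular, any two solutions differ by an element of $\mathcal R$. The constants $c,C>0$ never depend on the running indices.

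### 2.2. The method and its elementary properties

We number all steps consecutively by $k$. A subscript $k$ on $h,V,K,I$ refers to the level used in step $k$. Starting from $u^0\in V$ on level $1$, compute
$$u^k=\arg\min\{J(u)+m(u-u^{k-1}):\ u\in K_k\}. \tag{2.3}$$
The method passes from level $i$ to level $i+1$ as soon as $|u^k-u^{k-1}|_m\le\delta_i$, where $0<\delta_i\le\infty$. The OSR-method corresponds to $\delta_i=\infty$. Every level is left after finitely many steps, because each step on it except the first lowers $J$ by at least $m(u^k-u^{k-1})$.

**Lemma 2.2.** *Let $\tilde K\subset V$ be non-empty, closed and convex, and let $u$ be the prox-step from $u^-$ on $\tilde K$. For $w\in V$ and $v\in\tilde K$,*
$$m(u-w)+\tfrac12m(u-u^-)+\tfrac12a(u-v)+J(u)-J(v)\le m(u^--w)+2m(v-w). \tag{2.4}$$
*If $\tilde u$ is the step from $\tilde u^-$, then*
$$a(u-\tilde u)+m(u-\tilde u)\le m(u^--\tilde u^-). \tag{2.5}$$
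*If $L\subset\mathcal R$ is a subspace with $\tilde K+L=\tilde K$ and $\ell|_L=0$, then $u-u^-\perp L$, and the step from $u^-+z$ is $u+z$ for $z\in L$.*

*Proof.* The optimality condition can be written as
$$J(u)-J(v)+\tfrac12a(u-v)\le2m(u-u^-,v-u).$$
To get (2.4), split $v-u=(w-u)+(v-w)$ and use
$$2m(u-u^-,w-u)=m(u^--w)-m(u-w)-m(u-u^-),$$
$$2m(u-u^-,v-w)\le\tfrac12m(u-u^-)+2m(v-w).$$
Adding the optimality conditions of $u$ and $\tilde u$ gives (2.5). The last assertions follow from the choice $v=u\pm z$ and the invariance of $J$ and $\tilde K$. □

**Lemma 2.3.** *Let $\tilde K$ and $L$ be as in Lemma 2.2. Let $S$ be the set of minimizers $w$ of $J$ on $\tilde K$ with $w-u^0\perp L$. Suppose that $S$ is non-empty and bounded, that $S\subset W^{1,p}$ with $p>2$, and that $I_iS\subset\tilde K$ for all $i$. Then the prox-iterates on the sets $\tilde K\cap V_k$ satisfy $\operatorname{dist}_V(u^k,S)\to0$.*

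*Proof.* Let $\tilde J$ be the minimal value. The iterates lie in $\tilde K^0=\{v\in\tilde K:v-u^0\perp L\}$. The inequalities (2.2) hold for $\tilde K$ too. Hence bounded minimizing sequences in $\tilde K^0$ are precompact, with cluster points in $S$. By convexity, for each $t>0$ there is $c_t>0$ such that $J(v)-\tilde J\ge c_t$ whenever $v\in\tilde K^0$ and $\operatorname{dist}_V(v,S)\ge t$.

Put $D_k=\min_{w\in S}m(u^k-w)$. Since $w-I_kw$ does not depend on $w\in S$, inequality (2.4) with $v=I_kw$ gives
$$D_k+J(u^k)-\tilde J\le D_{k-1}+o(1).$$
Thus, for large $k$, either $D_k\le Ct^2$ or $D_k\le D_{k-1}-c_t/2$. It follows that $D_k\to0$. Then $J(u^k)\to\tilde J$, which proves the claim. □

## 3. A contact problem with divergent iterates

### 3.1. Geometry and load

The first body is a clamp which holds the second between its two arms:
$$\Omega'=\big((0,3)\times(-2,2)\big)\setminus\big([0,2]\times[-1,1]\big),\qquad\Omega''=(0,1)\times(-1,1).$$
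Let $\Gamma_u=\{3\}\times[-2,2]$ and $\Gamma_0=\emptyset$. The contact segments are $\Gamma_\pm=[0,1]\times\{\pm1\}$, with $[v]_\pm=\pm(v_2''-v_2')$. The only load is the traction $(-1,0)$ on the free vertical sides of $\Omega'$, so that
$$\ell(v)=\int_{\Omega'}\varepsilon_{11}(v).$$
For $v\in V$ write $(\Pi v)''=(a_1-bx_2,\ a_2+bx_1)$. The *rotation* $b=b(v)$ is a continuous linear functional on $V$.

Fix a smooth function $\psi_0$ on $\overline{\Omega'}$ which vanishes on $\Gamma_u$ and equals $\pm x_1$ on the arms $\{x_1<2,\ \pm x_2>1\}$. Put $w^0=(x_1-3,\psi_0)$ on $\Omega'$ and $w^0=0$ on $\Omega''$. On $\Omega'$ we use the coordinate
$$\xi=x_1+|x_2|-1.$$
The set $\{\xi<1\}$ consists of two triangles at the tips of the arms, and $\xi=x_1$ on $\Gamma_\pm$.

### 3.2. Construction of the coefficients

Let positive numbers $\rho_n,\tau_n$ satisfy
$$\rho_1\le\tfrac13,\qquad \rho_n/\tau_n\in\{3,4,\dots\},\qquad\rho_{n+1}\le\tau_n. \tag{3.1}$$
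They are the size and the period of the $n$-th layer. Put $\theta_n(t)=2\sin(2\pi t/\tau_n)$ on $[2\tau_n,\rho_n]$ and $\theta_n=0$ elsewhere, and let $f_n(t)=\int_t^\infty\theta_n$. The functions $f_n$ are supported in the disjoint intervals $[2\tau_n,\rho_n]$, and $|f_n|\le2\tau_n/\pi$. Hence
$$\tfrac32\sum_n|f_n(t)|\le t/2\qquad(t\ge0). \tag{3.2}$$
With $\zeta_n=(\tfrac14,\tfrac32(-1)^n)$ define
$$w^n=w^0+\sum_{l\le n}\zeta_lf_l(\xi),\qquad w=w^0+\sum_{l\ge1}\zeta_lf_l(\xi)\quad\text{on }\Omega',$$
and let $w^n=w=0$ on $\Omega''$. Then $w^n\in H^2$, the field $w$ is Lipschitz, and $w\in K$ by (3.2). On $\Omega'$ the strain $E=\varepsilon(w)$ is bounded and $\frac12\le E_{11}\le\frac32$.

Take $A$ to be the identity on $\Omega''$. On $\Omega'$ put
$$AX:Y=\frac{X_{11}Y_{11}}{E_{11}}+\mu\,\hat X:\hat Y,\qquad \hat X=X-\frac{X_{11}}{E_{11}}E. \tag{3.3}$$
The weight $\mu$ will take finitely many positive values, independent of the numbers in (3.1). So $A$ is bounded and positive definite with fixed constants. Since $AE:Y=Y_{11}$, we have $a(w,\cdot)=\ell$. Therefore $U^\star=(w+\mathcal R)\cap K$ for any such weight.

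We choose $\mu$ so that a second strain produces the same stress *on average*. Fix an arm and consider the layer $2\tau_n<\xi<\rho_n$. There
$$E=E^0+\theta Z,\qquad E^0=\varepsilon(w^0),\quad\theta=\theta_n(\xi),\quad Z=-\operatorname{sym}(\zeta_n\otimes\nabla\xi).$$
The matrices $E^0$ and $Z$ are constant, with $E^0_{11}=1$ and $Z_{11}=-\frac14$. Put
$$W=Z+\tfrac14E^0,\qquad q=\frac{1-\theta}{1-\theta/4}=4-\frac3{1-\theta/4}.$$
Then $W_{11}=0$, $|W_{22}|=\frac32$ and $E/E_{11}=E^0+\frac43(1-q)W$. For $X=E^0+Z$ we find $X_{11}/E_{11}=1-q/4$ and $\hat X=qW$. Consequently,
$$A(E^0+Z):Y-Y_{11}=\Big(\tfrac43|W|^2\mu q^2-\tfrac14q\Big)Y_{11}+\mu q\,W:\Big(Y-Y_{11}\big(E^0+\tfrac43W\big)\Big). \tag{3.4}$$

Let $\langle\cdot\rangle$ denote the mean over a period. The function $q$ takes both signs, and $\langle q\rangle=4-2\sqrt3>0$. Set $\mu=\mu_+$ where $q>0$ and $\mu=\mu_-$ where $q\le0$. Choose first the ratio and then the size of these two positive constants so that
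$$\langle\mu q\rangle=0,\qquad\tfrac{16}3|W|^2\langle\mu q^2\rangle=\langle q\rangle.$$
Then (3.4) has mean zero over each period, for every constant $Y$. At most four matrices $W$ occur, corresponding to the two arms and the parity of $n$. Outside the layers put $\mu=1$.

### 3.3. Spurious equilibria

Write $\varsigma=(-1)^n$ and define $U_n\in V$ by
$$U_n'=w^{n-1}+\zeta_n(\rho_n-\xi)_+,\qquad U_n''=\tfrac\varsigma2\,(x_2,\ 3\rho_n-x_1).$$
The sequence $\{U_n\}$ is bounded in $V$, and $b(U_n)=-\varsigma/2$.

We have $[U_n]_\pm=-x_1\pm Q(x_1)$, where
$$Q(t)=\tfrac\varsigma2(3\rho_n-t)-\tfrac32\varsigma(\rho_n-t)_+-\tfrac32\sum_{l<n}(-1)^lf_l(t).$$
On $[0,\rho_n]$ this gives $Q(t)=\varsigma t$. On $[\rho_n,2\rho_n]$ it gives $|Q(t)|=\frac12(3\rho_n-t)\le t$. For $t\ge2\rho_n$, the bound $|Q(t)|\le t$ follows from (3.2). Hence $U_n\in K$.

Put $\Lambda_n=\ln(1/\rho_n)$ and introduce the intervals of levels
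$$\mathcal I_n=\{i:\ \tau_n\Lambda_n\le h_i\le\rho_n\Lambda_n^{-2}\}.$$
We shall choose the layers so that
$$\Lambda_n\ge\|w^{n-1}\|_2^2,\qquad\#\mathcal I_n\ge\Lambda_n^2\rho_n^{-2}. \tag{3.5}$$
On the levels $\mathcal I_n$, the field $U_n$ almost solves the discrete problem.

**Lemma 3.1.** *Under (3.1) and (3.5), for $i\in\mathcal I_n$ and $v\in V_i$,*
$$\|U_n-I_iU_n\|\le C\frac{\rho_n}{\Lambda_n},\qquad|a(U_n,v)-\ell(v)|\le C\frac{\rho_n}{\Lambda_n}\,a(v)^{1/2}.$$

*Proof.* The Lipschitz function $(\rho_n-\xi)_+$ is interpolated exactly except on the triangles meeting $\{\xi=\rho_n\}$. Their total area is at most $C\rho_nh_i$. Thus
$$\|U_n-I_iU_n\|^2\le C\rho_nh_i+Ch_i^2\|w^{n-1}\|_2^2,$$
and the first estimate follows.

Outside $\{\xi\le\rho_n\}\subset\Omega'$, the strains of $U_n$ and $w$ coincide. Hence
$$a(U_n,v)-\ell(v)=\int_{\Omega'}\Sigma:\varepsilon(v),$$
where $\Sigma=A(E^0+Z)-e_1\otimes e_1$ for $\xi<\rho_n$ and $\Sigma=0$ otherwise. On each arm, $\Sigma$ is a bounded function of $\xi$ alone. On $[2\tau_n,\rho_n]$ it is $\tau_n$-periodic with mean zero. So its integral over any $\xi$-interval is $O(\tau_n)$.

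Integrating along horizontal lines, we get $|\int_T\Sigma|\le C\tau_nh_i$ for every triangle $T$. Since $\varepsilon(v)$ is constant on $T$,
$$\Big|\int_T\Sigma:\varepsilon(v)\Big|\le C\tau_n\|\varepsilon(v)\|_{0,T}.$$
At most $C\rho_n^2/h_i^2$ triangles contribute. The Cauchy–Schwarz inequality and $\tau_n/h_i\le1/\Lambda_n$ finish the proof. □

**Lemma 3.2.** *If $v\in K$ and $(-1)^nb(v)\ge-\frac14$, then $a(v-U_n)\ge c\rho_n^2/\Lambda_n$.*

*Proof.* The mean of $e\in V$ over a boundary segment of length $t\le\frac12$ is at most $C\sqrt{\ln(1/t)}\,\|e\|$ in modulus. This follows from the trace theorem, because the squared $H^{-1/2}(\mathbb R)$-norm of $t^{-1}\mathbf 1_{(0,t)}$ is at most
$$C\int_{\mathbb R}\frac{\min\{1,(t\omega)^{-2}\}}{1+|\omega|}\,d\omega\le C\ln(1/t).$$

Write $v-U_n=y+e$ with $y=\Pi(v-U_n)$ and $y_2''=\beta_0+\beta x_1$. Then $\varsigma\beta\ge\frac14$. For $0<x_1<\rho_n$, the two contact conditions read
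$$\varsigma(\beta_0+\beta x_1)+[e]_\varsigma\le0,\qquad-2x_1-\varsigma(\beta_0+\beta x_1)+[e]_{-\varsigma}\le0.$$
Average the first over $(0,\rho_n)$ and the second over $(0,\rho_n/16)$, and add. This gives
$$\tfrac7{128}\rho_n\le\big(\tfrac{15}{32}\varsigma\beta-\tfrac1{16}\big)\rho_n\le C\Lambda_n^{1/2}\|e\|.$$
Now apply (2.2). □

**Theorem 3.3.** *For the geometry and load of Section 3.1, let any sequence of triangulations satisfying Assumption 2.1 be given. Then there is a tensor $A$, with ellipticity bounds independent of the sequence, such that:*

(i) *Problem (2.1) is solvable and its solutions are Lipschitz;*

(ii) *for each of the three variants, every starting point and all thresholds $\delta_i\in(0,\infty]$, the iterates (2.3) are bounded and*
$$\liminf_{k\to\infty} b(u^k)\le-\tfrac14,\qquad\limsup_{k\to\infty} b(u^k)\ge\tfrac14.$$
*In particular, they have no weak limit.*

*If $0<s<1$ and $\sum h_i^p=\infty$ for some $p>2s$, then $A$ can be chosen so that, in addition, $U^\star\subset H^{1+s}$.*

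*Proof.* Suppose that the layers with index below $n$ are fixed. Choose $\rho_n$ small enough for (3.1) and the first condition in (3.5). Then choose the integer $\rho_n/\tau_n$ so large that the second condition holds. This is possible since infinitely many $h_i$ lie below $\rho_n\Lambda_n^{-2}$. Statement (i) was shown in Section 3.2.

Let $L$ be the space of horizontal translations of $\Omega''$. The contact conditions bound $y_2''$ on $[0,1]$ for all solutions $w+y$. So $U^\star$ is bounded modulo $L$, and Lemma 2.3 shows that $\{u^k\}$ is bounded.

Consider a step on a level in $\mathcal I_n$, and put $v=I_kU_n\in K_k$. By Lemma 3.1,
$$J(u^k)-J(v)\ge\tfrac12a(u^k-v)-C\frac{\rho_n}{\Lambda_n}a(u^k-v)^{1/2}\ge-C\frac{\rho_n^2}{\Lambda_n^2}.$$
Also $\frac12a(u^k-v)\ge\frac14a(u^k-U_n)-\frac12a(v-U_n)$. Thus (2.4) yields
$$m(u^k-U_n)+\tfrac14a(u^k-U_n)\le m(u^{k-1}-U_n)+C\rho_n^2\Lambda_n^{-2}. \tag{3.6}$$

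Let $n$ be large, and suppose that $(-1)^nb(u^k)\ge-\frac14$ for all steps on the levels $\mathcal I_n$. By Lemma 3.2, each of these consecutive steps lowers $m(u^k-U_n)$ by at least $c\rho_n^2/\Lambda_n$. By (3.5), the total decrease is at least $c\Lambda_n$. This is impossible for large $n$, since $\{u^k\}$ and $\{U_n\}$ are bounded. Hence, for every large $n$, some step on the levels $\mathcal I_n$ has $(-1)^nb(u^k)<-\frac14$. This proves (ii).

For the last assertion we choose the layers differently. Fix $s'\in(s,1)$ and $p'$ with $2s'<p'<p$. There are arbitrarily small $t$ with
$$\#\{i:\ t\le h_i\le2t\}\ge t^{-p'},$$
since otherwise dyadic summation would give $\sum h_i^p<\infty$. For such a $t$ put $\rho_n=t^{s'}$, and take $\tau_n\in[t/(2\Lambda_n),\,t/\Lambda_n]$ with $\rho_n/\tau_n$ an integer.

If $t$ is small enough, all the levels just counted belong to $\mathcal I_n$, conditions (3.1) and (3.5) hold, and
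$$\rho_n\tau_n^{-s}\le(2\Lambda_n)^st^{s'-s}\le2^{-n}.$$
We have $\|f_n(\xi)\|_1\le C\rho_n$ and $\|f_n(\xi)\|_2\le C\rho_n/\tau_n$. The interpolation inequality gives $\|f_n(\xi)\|_{1+s}\le C2^{-n}$. Hence $w\in H^{1+s}$. □

**Remark 3.4.** A minimizer of $J$ on $K_i$ is a fixed point of the prox-step. By (3.6) and Lemma 3.2, its rotation satisfies $(-1)^nb<-\frac14$ for $i\in\mathcal I_n$ and large $n$. So in this example no sequence of exact finite element solutions $u_i\in K_i$ converges weakly either.

## 4. Convergence for general polygonal bodies

We return to an arbitrary problem (2.1).

### 4.1. A local energy estimate along the iteration

For a possibly empty set $\mathcal J$ of indices put
$$\tilde K_k=\{v\in V_k:\ [v]_j\le0\text{ on }\Gamma_j\text{ for }j\in\mathcal J\}.$$
For $x_0\in\Gamma_c$ let $B_R=B(x_0,R)\cap\Omega$.

**Lemma 4.1.** *There are $\gamma\in(0,\frac14]$, $R_0>0$ and $C$, depending only on the problem and $d_0$, with the following property. Let $\nabla f^0=0$, and let $f^k\in\tilde K_k$, $k=1,2,\dots$, be a finite or infinite sequence. Suppose that*
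$$a(f^k,\psi)+2\kappa(\nabla f^k-\nabla f^{k-1},\nabla\psi)\le G(R)\|\nabla\psi\|_0 \tag{4.1}$$
*whenever $R\le R_0$, $\psi\in V_k$ vanishes outside $B_R$, and $f^k-\psi\in\tilde K_k$. If*
$$\sup_k\|\nabla f^k\|_0^2+\int_0^{R_0}G(R)^2R^{-1-2\gamma}\,dR\le M^2,$$
*then $\|\nabla f^k\|_{0,B_R}\le CMR^\gamma$ for all $k$ and $R>0$.*

*Proof.* Let $\Theta$ be a large and $R_0$ a small constant, depending on the geometry and $d_0$. Put
$$\varphi_k(R)=\|\nabla f^k\|_{0,B_R}^2,\qquad\Delta_k(R)=\varphi_k(\Theta R)-\varphi_k(R).$$
We claim that, for $R\le R_0/\Theta$ and a constant $\vartheta<1$,
$$\varphi_k(R)\le\vartheta\varphi_{k-1}(R)+C\big(\Delta_k(R)+\Delta_{k-1}(R)+G(\Theta R)^2\big). \tag{4.2}$$

Let $c_1=(d_0/2\pi)^{1/2}<1$, and suppose first that $R<c_1h_k$. If a triangle $T$ meets $B_R$, shrink it by the factor $R/(c_1h_k)$ about a point of $T\cap B_R$. The image lies in $T\cap B_{\Theta R}$ and has area at least $2\pi R^2$. Since $\nabla f^k$ is constant on $T$, we get $\varphi_k(R)\le\Delta_k(R)$, and (4.2) holds.

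Now let $R\ge c_1h_k$. There are $z\in\Gamma_c$ and $\varrho\ge h_k$ with
$$B(x_0,R)\subset B(z,\varrho),\qquad B(z,5\varrho)\subset B(x_0,\Theta R),$$
such that, inside $B(z,5\varrho)$, both bodies and all boundary parts are cones with vertex $z$. Indeed, let $d$ be the distance from $x_0$ to the nearest corner or end point of a boundary part lying on $\Gamma_c$. If $d$ exceeds a large fixed multiple of $R$, take $z=x_0$ and $\varrho=R/c_1$. Otherwise take that nearest point as $z$, and $\varrho=d+R/c_1$. Up to translation and scaling, only finitely many configurations occur.

Let $\mathcal A=\{x\in\Omega:2\varrho\le|x-z|\le5\varrho\}$. Consider the pair of means of $f^k$ over $\mathcal A\cap\Omega'$ and $\mathcal A\cap\Omega''$. By the scaled trace and Poincaré inequalities, this pair violates the homogeneous linear conditions defining $\tilde K_k$ in the disc by at most $C\|\nabla f^k\|_{0,\mathcal A}$. This includes the conditions on $\Gamma_u$ and $\Gamma_0$.

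The distance to a polyhedral cone is bounded by a constant times the violation of its defining conditions (Hoffman [6]). So there is a pair $\bar f$ of constant vectors which satisfies these conditions and
$$\|f^k-\bar f\|_{0,\mathcal A}\le C\varrho\|\nabla f^k\|_{0,\mathcal A}.$$

Take a cut-off function $0\le\eta\le1$, equal to $1$ on $B(z,3\varrho)$ and to $0$ outside $B(z,4\varrho)$, with $|\nabla\eta|\le C/\varrho$. Put $\psi=I_k(\eta(f^k-\bar f))$. The nodal values of $f^k-\psi$ are $(1-\eta)f^k+\eta\bar f$, so $f^k-\psi\in\tilde K_k$. The field $\psi$ vanishes outside $B_{\Theta R}$, and $\nabla\psi=\nabla f^k$ on every triangle meeting $B(z,2\varrho)$. The remaining triangles of its support lie in $\mathcal A$, and on them
$$\|\nabla\psi\|_{0,T}\le C\big(\|\nabla f^k\|_{0,T}+\varrho^{-1}\|f^k-\bar f\|_{0,T}\big).$$
Hence $\|\nabla\psi\|^2_{0,\Omega\setminus B_R}\le C\Delta_k(R)$.

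Since $\psi$ vanishes on a fixed open part of $\Omega''$, Korn's inequality gives $a(\psi)\ge c\|\nabla\psi\|_0^2$. Omitting the argument $R$, we obtain
$$a(f^k,\psi)=a(\psi)+a(f^k-\psi,\psi)\ge c\varphi_k-C\Delta_k,$$
$$2(\nabla f^k-\nabla f^{k-1},\nabla\psi)\ge\varphi_k-\varphi_{k-1}-C(\Delta_k+\Delta_{k-1}).$$
Now (4.1) and Young's inequality give (4.2) with $\vartheta=\kappa/(\kappa+c/2)$.

Finally, put $\Phi_k=\int_0^{R_0/\Theta}\varphi_k(R)R^{-1-2\gamma}dR$. This is finite because $\nabla f^k$ is bounded. A change of variable shows that
$$\int_0^{R_0/\Theta}\Delta_k(R)R^{-1-2\gamma}dR\le(\Theta^{2\gamma}-1)\Phi_k+CM^2.$$
For sufficiently small $\gamma$, integration of (4.2) therefore gives $\Phi_k\le\vartheta'\Phi_{k-1}+CM^2$ with $\vartheta'<1$. As $\Phi_0=0$, we get $\Phi_k\le CM^2$. The assertion follows because $\varphi_k$ is non-decreasing and bounded by $M^2$. □

### 4.2. The convergence theorem

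Suppose that $\emptyset\ne U^\star\subset H^{1+s}$ with $s>0$. Fix $w$ in the relative interior of $U^\star$, and put
$$L=\operatorname{span}(U^\star-w)\subset\mathcal R,\qquad g_j=-[w]_j\ge0.$$
The gaps $g_j$ are continuous, and $\ell|_L=0$. Choose a ball $L_1\subset L$ centred at $0$ with $w+2L_1\subset U^\star$. Then
$$|[z]_j|\le g_j/2\qquad(z\in L_1). \tag{4.3}$$

**Lemma 4.2.** *If $|u^k-w-z|_m$ has a finite limit for each $z\in L_1$, then $\{u^k\}$ converges in $V$ to a solution.*

*Proof.* Inequality (2.4) with $v=I_kw$ gives $J(u^k)\to J^\star$. By (2.2), the sequence is precompact in $V$, and its cluster points lie in $U^\star\subset w+L$. Two cluster points have the same distance from every $w+z$ with $z\in L_1$. Their difference is therefore orthogonal to $L$, and so it vanishes. □

**Theorem 4.3.** *Let Assumption 2.1 hold, let Problem (2.1) be solvable, and let one of the following conditions be satisfied:*

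(i) *$U^\star\subset H^2$, with arbitrary $\delta_i\in(0,\infty]$;*

(ii) *$U^\star\subset H^{1+s}$ with $0<s<1$, $h_i=O(i^{-1/(2s)})$ and $\delta_i\ge ch_i^s$ for some $c>0$.*

*Then, for each of the three variants and every starting point, the iterates (2.3) converge in the norm of $V$ to a solution.*

*Proof.* We verify the hypothesis of Lemma 4.2. For $\psi\in V_k$ vanishing outside $B_R$, with $R\le R_0$, we shall use
$$\|\psi\|_0\le CR\|\nabla\psi\|_0,\qquad\|\psi\|_{L_2(\partial\Omega)}\le CR^{1/2}\|\nabla\psi\|_0,\qquad\|\psi\|_{L_\infty}\le C(R/h_k)^{\gamma/2}\|\nabla\psi\|_0. \tag{4.4}$$
The first two are the scaled Friedrichs and trace inequalities on each body. The third combines the scaled embedding into $L_{4/\gamma}$ with an inverse estimate.

*Step 1: $L$ consists of translations.* This includes $L=\{0\}$. Let $\mathcal J$ be the set of those $j$ for which $[z]_j=0$ for all $z\in L$. By (4.3), $g_j\ge c>0$ for $j\notin\mathcal J$. Let $\tilde K$ be the closure of the set of continuous $v\in V$ with $[v]_j\le0$ for $j\in\mathcal J$. For each such $v$ we have $w+t(v-w)\in K$ when $t>0$ is small. Consequently $w$ minimizes $J$ on $\tilde K$, and the set of all minimizers is $w+L$.

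Let $\tilde u^k$ be the prox-iterates on $\tilde K\cap V_k=\tilde K_k$, with the same levels as $u^k$, starting from the orthogonal projection of $w$ onto $L$. By Lemma 2.3, $\tilde u^k\to w$ in $V$.

By the optimality condition and (4.4), Lemma 4.1 applies to $f^k=\tilde u^k$ with $G(R)=CR^{1/2}$, uniformly in $x_0$. Poincaré's inequality on dyadic discs then shows that, on each body, $\tilde u^k(x_0)$ differs from its mean over $B_R$ by at most $CR^\gamma$. Hence $\tilde u^k\to w$ uniformly on $\Gamma_c$.

Thus $\tilde u^k+z\in K_k$ for large $k$ and all $z\in L_1$. Since $K_k\subset\tilde K_k$, this field is also the prox-step from $\tilde u^{k-1}+z$ on $K_k$. By (2.5), $|u^k-\tilde u^k-z|_m$ is eventually non-increasing, and Lemma 4.2 applies.

*Step 2: the structure of the remaining case.* From now on, $L$ contains an element $z$ with non-zero rotation. Its normal component has non-zero slope on every segment. Therefore $\Gamma_0=\emptyset$. By (4.3), the set of *hinges*
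$$\mathcal H=\{(j,x):\ x\in\Gamma_j,\ g_j(x)=0\}$$
is finite, and
$$g_j(x')\ge c|x'-x|\qquad((j,x)\in\mathcal H,\ x'\in\Gamma_j). \tag{4.5}$$

If $v\in V$ is bounded and vanishes near the hinges, then $w\pm tv\in K$ for small $t$. Such fields are dense in $V$, because points have zero capacity. Hence $a(w,\cdot)=\ell$, that is,
$$J(v)-J^\star=\tfrac12a(v-w)\qquad(v\in V). \tag{4.6}$$

If $y\in\mathcal R$ and $[y]\le0$ on $\mathcal H$, then (4.5) gives $w+ty\in K$ for small $t>0$. By (4.6), this implies $y\in L$. Compactness of the unit sphere of $\mathcal R$ now yields
$$\|y\|\le C\max_{\mathcal H}\,([y]_j(x))_+\qquad(y\in\mathcal R,\ y\perp L). \tag{4.7}$$
A maximum over the empty set is read as $0$.

*Step 3: proof under (ii).* Put $\eta_i=\|w-I_iw\|^2$. For a step on level $i$, inequality (2.4) with $v=I_iw+z$, together with (4.6), gives
$$m(u^k-w-z)+\tfrac12m(u^k-u^{k-1})\le m(u^{k-1}-w-z)+C\eta_i. \tag{4.8}$$
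Fix $0<\sigma<s$. The elementwise interpolation estimate in $H^{1+\sigma}$ (Dupont/Scott [4]) implies
$$\eta_i\le Ch_i^{2\sigma}\iint_{|x-x'|\le h_i}\frac{|\nabla w(x)-\nabla w(x')|^2}{|x-x'|^{2+2\sigma}}\,dx\,dx',$$
where $x,x'$ lie in the same body. Hence $\eta_i=o(h_i^{2s})$. Moreover,
$$\sum_{i:\,h_i\ge t}h_i^{2\sigma}\le C\sum_{i\le Ct^{-2s}}i^{-\sigma/s}\le Ct^{2\sigma-2s},$$
so that $\sum\eta_i\le C\|w\|_{1+s}^2$.

For large $i$, every step on level $i$ except the last has $\frac12m(u^k-u^{k-1})>\frac12\delta_i^2\ge C\eta_i$. By (4.8), the positive increments of $m(u^k-w-z)$ are therefore summable, and Lemma 4.2 applies.

*Step 4: comparison sequences under (i).* First, each hinge is an end point of its segment. Indeed, $g_j'\in H^{1/2}(\Gamma_j)$. At an interior zero $x$ of $g_j$, the means of $g_j'$ over $(x,x+t)$ and $(x-t,x)$ would differ by at least $2c$, by (4.5). But their difference is at most $C|g_j'|_{H^{1/2}(x-t,x+t)}$, which tends to $0$ with $t$. Thus the hinges are nodes of every mesh.

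Let $h=2^{-n}$ be small and $\Lambda=\ln(1/h)$. Consider the block of consecutive steps with $h/2<h_k\le h$, and renumber them as $k=1,\dots,N$. All estimates below are independent of $N$. Starting from $\tilde u^0=w$, let $\tilde u^k$ be the prox-iterates on
$$\hat K_k=\{v\in V_k:\ [v]\le0\text{ on }\mathcal H\}\supset K_k.$$
These sets are invariant under $L$. Put
$$r^k=\tilde u^k-w,\quad y^k=\Pi r^k,\quad e^k=r^k-y^k,\quad d^k=w-I_kw,\quad f^k=e^k+d^k,$$
with $d^0=0$. Then $y^k\perp L$, $\|d^k\|\le Ch$ and $f^0=0$. For $k\ge1$ we have $f^k\in V_k$ and
$$\tilde u^k=I_kw+y^k+f^k,\qquad[y^k+f^k]\le0\text{ on }\mathcal H. \tag{4.9}$$

The discrete Sobolev inequality [2, Section 4.9] states that $\|v\|_{L_\infty}\le C\Lambda^{1/2}\|v\|$ on $V_k$. Together with (4.7), (4.9) and (2.2), it gives
$$m(r^k)\le C\Lambda\,(a(r^k)+h^2).$$
On the other hand, (2.4) with $v=I_kw$ gives $m(r^k)+\frac12a(r^k)\le m(r^{k-1})+Ch^2$. Thus $(1+c/\Lambda)m(r^k)\le m(r^{k-1})+Ch^2$, and by induction
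$$|r^k|_m\le Ch\Lambda^{1/2}. \tag{4.10}$$

There is $\chi_k\in V_k$ with $[\chi_k]\ge1$ on $\mathcal H$ and $\|\chi_k\|\le C\Lambda^{-1/2}$. To construct it, choose at each hinge point $x$ a vector $n_x$ with $-n_x\cdot\nu^j\ge1$ for the segments through $x$. This is possible because the boundary is Lipschitz. Put $\chi_k=0$ on $\Omega'$, and on $\Omega''$ interpolate
$$\sum_xn_x\frac{\ln_+\big(R_1/(|\cdot-x|+h)\big)}{\ln(R_1/h)},$$
where $R_1$ is fixed and smaller than the distances between distinct hinge points.

Apply (2.4) with $w+y^{k-1}$ in place of $w$ and with
$$v=I_kw+y^{k-1}-\Big(\max_{\mathcal H}|[y^{k-1}]|\Big)\chi_k\in\hat K_k.$$
By (4.10), $\|v-w-y^{k-1}\|\le Ch$. Using (4.6), we obtain
$$m(e^k)+m(y^k-y^{k-1})+\tfrac12a(e^k)\le m(e^{k-1})+Ch^2.$$
Since $a(e^k)\ge c\|e^k\|^2\ge c\,m(e^k)$ and $e^0=0$, induction gives
$$\|e^k\|+\|f^k\|+\|y^k-y^{k-1}\|+\|r^k-r^{k-1}\|\le Ch. \tag{4.11}$$

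*Step 5: the comparison sequences are feasible.* There are multipliers $\lambda^k_{j,x}\ge0$ such that
$$a(r^k,\psi)+2m(r^k-r^{k-1},\psi)+\sum_{\mathcal H}\lambda^k_{j,x}[\psi]_j(x)=0\qquad(\psi\in V_k).$$
The choice $\psi=\chi_k$ and (4.11) give $\sum\lambda^k_{j,x}\le Ch\Lambda^{-1/2}$. Since $f^k=r^k+d^k-y^k$, the left side of (4.1) equals
$$a(d^k,\psi)+2\kappa\big(\nabla(d^k-d^{k-1}-y^k+y^{k-1}),\nabla\psi\big)-2m_0(r^k-r^{k-1},\psi)-\sum_{\mathcal H}\lambda_{j,x}^k[\psi]_j(x).$$

Put $\omega(R)=\sup_{x_0}\|D^2w\|_{0,B_R}$. This function is bounded and tends to $0$ with $R$, and $\|\nabla d^k\|_{0,B_R}\le Ch\,\omega(R+h)$. By (4.4) and (4.11), condition (4.1) holds with $\mathcal J=\emptyset$ and
$$G(R)=Ch\big(\omega(R+h)+R+\Lambda^{-1/2}(R/h)^{\gamma/2}\big)\qquad(R\ge ch).$$
For $R<ch$ we may take $G(R)=0$, because $B_R$ contains no triangle. The substitution $R=th$ and dominated convergence show that
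$$\int_0^{R_0}G(R)^2R^{-1-2\gamma}dR=o(h^{2-2\gamma})\qquad(h\to0).$$

So Lemma 4.1 applies with $M=o(h^{1-\gamma})$. It gives $\|\nabla f^k\|_{0,B_h}=o(h)$, uniformly in $k$ and $x_0\in\Gamma_c$. Hence $|\nabla f^k|=o(1)$ on all triangles touching $\Gamma_c$.

Together with (4.10), (4.11) and the discrete Sobolev inequality, this shows that both the maximum norm and the Lipschitz constant of $[y^k+f^k]_j$ are $o(1)$. By (4.5) and (4.9), we get $[y^k+f^k]_j\le g_j/2$ on every $\Gamma_j$ once $h$ is small. At the nodes, $[I_kw]_j=-g_j$. Thus (4.3) gives $\tilde u^k+z\in K_k$ for all $z\in L_1$.

*Step 6: conclusion under (i).* As in Step 1, $|u^k-\tilde u^k-z|_m$ is non-increasing within the block. By (4.10),
$$|u^k-w-z|_m\le|u^l-w-z|_m+C2^{-n}\sqrt n\qquad(0\le l\le k\le N).$$
These errors are summable over the blocks. Hence $|u^k-w-z|_m$ has a finite limit along the whole sequence, and Lemma 4.2 completes the proof. □

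**Corollary 4.4.** *Let $0<s\le1$ and $\alpha>0$. Let $h_i\asymp i^{-\alpha}$ be non-increasing, and let $\delta_i\ge ch_i^s$, which includes the OSR-method. Fix one of the three variants. The iterates converge for all solvable problems (2.1) with $U^\star\subset H^{1+s}$, all triangulations satisfying Assumption 2.1 with these $h_i$, and all starting points, if and only if*
$$s\ge\min\Big\{1,\frac1{2\alpha}\Big\}.$$
*The criterion is the same for weak and for strong convergence.*

*Proof.* Sufficiency is Theorem 4.3. If the inequality fails, apply Theorem 3.3 with $p=1/\alpha>2s$. Suitable triangulations are obtained from uniform refinements of one mesh, repeated where necessary. □

## 5. Concluding remarks

Exact prox-steps satisfy every accuracy criterion, so Theorem 3.3 also limits the inexact methods of [8].

Theorem 4.3(i) persists for inexact steps if each level is used finitely often and the errors in the norm of $V$ are summable over all steps. Indeed, its proof does not use the thresholds, so it applies to the exact sequence started at the $l$-th computed iterate and run on the same levels. By (2.5), that sequence stays within a constant times the $l$-th tail of the error series from the computed one. Letting $l\to\infty$ gives the assertion.

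The proofs also explain the jump at $s=1$. An $H^{1+s}$-solution can hide from a mesh of size $h$ a layer of size almost $h^s$. For $s<1$ this layer covers many elements, and the spurious contact force acquires a lever arm about the hinge. For $s=1$ the comparison sequences need contact forces only at the hinge nodes, where they do no work along the solution set.

Our example uses anisotropic coefficients with infinitely many layers, as the hypotheses of [8] permit. We do not know whether divergence can occur for homogeneous isotropic bodies. Curved contact boundaries and the friction model of [8] are not covered here.

## References

[1] I. Babuška and J. E. Osborn: Can a finite element method perform arbitrarily badly? Math. Comp. 69 (2000), 443–462.

[2] S. C. Brenner and L. R. Scott: The Mathematical Theory of Finite Element Methods, 3rd ed. Springer, New York, 2008.

[3] R. Correa and C. Lemaréchal: Convergence of some algorithms for convex minimization. Math. Programming 62 (1993), 261–275.

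[4] T. Dupont and R. Scott: Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34 (1980), 441–463.

[5] I. Hlaváček, J. Haslinger, J. Nečas and J. Lovíšek: Solution of Variational Inequalities in Mechanics. Springer, New York, 1988.

[6] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[7] A. Kaplan and R. Tichatschke: Multi-step prox-regularization methods for solving convex variational problems. Optimization 33 (1995), 287–319.

[8] A. Kaplan and R. Tichatschke: Prox-regularization and solution of ill-posed elliptic variational inequalities. Appl. Math. 42 (1997), 111–145.

[9] B. Lemaire: The proximal algorithm. Internat. Ser. Numer. Math. 87 (1989), 73–87.

[10] B. Martinet: Régularisation d'inéquations variationnelles par approximations successives. RIRO 4 (1970), 154–159.

[11] R. V. Namm and A. S. Tkachenko: Solution of a semicoercive Signorini problem by a method of iterative proximal regularization of a modified Lagrange functional. Russian Math. (Iz. VUZ) 54 (2010), no. 4, 31–39.

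[12] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73 (1967), 591–597.

[13] P. Oswald: Divergence of FEM: Babuška-Aziz triangulations revisited. Appl. Math. 60 (2015), 473–484.

[14] R. T. Rockafellar: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14 (1976), 877–898.

[15] K.-O. Widman: Hölder continuity of solutions of elliptic systems. Manuscripta Math. 5 (1971), 299–308.

[16] G. S. Woo, S. Kim, R. V. Namm and S. A. Sachkov: Iterative proximal regularization method for finding a saddle point in the semicoercive Signorini problem. Zh. Vychisl. Mat. Mat. Fiz. 46 (2006), 2024–2031.
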